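\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Usms}{\mathfrak{U}^*_{\mathsf{sm}}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\As}{\mathcal{A}_{\mathsf{s}}}
\newcommand{\Ar}{\mathcal{A}_{\mathsf{r}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sob}{\mathcal{W}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\df}{\coloneqq}
\DeclareMathOperator{\osc}{osc}
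\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{A fundamental gap theorem for optimally controlled diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion with unit additive noise is controlled so as to minimize its exit rate from a smooth bounded convex domain of diameter $R$. The control system is assumed to be convex, as is the case for linear dynamics with a compact convex action set and a convex, possibly zero, killing rate. We show that the optimal $Q$-process has spectral gap at least $1/(3R^2)$, regardless of the dimension and of the strength of the control. The same rate bounds the convergence to the quasi-stationary distribution and the error in the asymptotics of the optimal survival probability. We do not determine the best constant, but an example with control-dependent killing shows that it is smaller than those of Andrews--Clutterbuck and Payne--Weinberger.
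\end{abstract}

\maketitle

\section{Introduction}

The smallest exponential rate at which a controlled diffusion can be made to leave a bounded domain is the principal eigenvalue $\lambda^*$ of a Bellman operator \cite{BB}. Arapostathis and Borkar \cite{AB} expressed this eigenvalue through the optimal $Q$-process, that is, the optimally controlled diffusion conditioned to survive forever, which they identified as the solution of an ergodic control problem (see also \cite{BDNW}). They showed as well that this process is geometrically ergodic, in line with \cite{Pinsky,CV}. Their results give no value for the rate. Yet this rate determines how soon the eigenvalue and the stationary law describe the process. Under a general stationary control it can be exponentially small in the size of the drift, even on an interval.

Without control, this is the classical fundamental gap problem. Consider $-\frac12\Delta+V$, with $V$ convex, on a convex domain of diameter $R$. Singer, Wong, Yau and Yau \cite{SWYY} showed that its first two Dirichlet eigenvalues differ by at least a universal multiple of $R^{-2}$. Andrews and Clutterbuck \cite{AC} obtained the sharp bound $3\pi^2/(2R^2)$, and a proof by coupling is given in \cite{GLL}. The sharp Neumann bound $\pi^2/(2R^2)$ is due to Payne and Weinberger \cite{PW}. Gap estimates for some nonsymmetric operators are in \cite{Wolfson}, and exponential convergence results for stochastic control problems are in \cite{Conforti,AP}. In these last three works the rates depend on the coefficients.

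The present article shows that a universal gap persists under optimal control. Suppose that the noise is a standard Brownian motion, that the domain is smooth and convex, and that the control system is convex in the sense of Assumption~\ref{A}. Our main result is that every Dirichlet eigenvalue $\lambda\ne\lambda^*$ of the optimally controlled generator satisfies
\[
\operatorname{Re}\lambda-\lambda^*\,\ge\,\frac{6-4\sqrt2}{R^2}\,>\,\frac1{3R^2}\,.
\]
Moreover, from any initial state, the law of the optimal $Q$-process at time $t$ is within
\[
2\exp\Bigl(\frac{MR}{2}-\frac{t}{3R^2}\Bigr)
\]
of its stationary law in total variation, where $M$ is the diameter of the set of available drifts. Neither bound involves the dimension, and the first does not involve the coefficients at all.

The classical proofs rest on the fact that the drift of the $Q$-process is the gradient of a concave function. Here the drift may be discontinuous, it need not be a gradient, and it may push points apart (Example~\ref{Ex}). We therefore measure the separation of two points by a small power of
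\[
F(x,y)\,=\,\bigl\langle\nabla\log\Psi(x)-\nabla\log\Psi(y),\,y-x\bigr\rangle\,,
\]
where $\Psi$ is the principal eigenfunction. The monotonicity of this pairing of states and costates along optimal trajectories is a classical tool of turnpike theory \cite{Rock,CS}. By itself it gives no universal rate. Our key observation (Lemma~\ref{Lkey}) is that under the reflection coupling of Lindvall and Rogers \cite{LR}, the function $F^{1/4}$ decays at a rate of at least $1/(3|x-y|^2)$, whatever the Hessian of $\log\Psi$ may be. The use of concave functions of a distance with this coupling is well known \cite{Eberle}, and our two-point comparison arguments follow the pattern of \cite{AC}.

After fixing notation, we describe the model in Section~\ref{S2}. Section~\ref{S3} studies two coupled copies of the $Q$-process, and shows that $\Psi$ is strongly log-concave and that the optimal drift is unique. Section~\ref{S4} contains the main theorems, their consequences, and the examples.

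\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\Sob^{k,p}$ for the Sobolev spaces. An exponent $p\in(2d,\infty)$ is fixed throughout, so that functions in $\Sob^{2,p}$ are $C^1$. We let $C_b(D)$ denote the bounded continuous functions on $D$, and set $\osc f\df\sup f-\inf f$ and $\|\mu-\mu'\|_{\mathsf{TV}}\df\sup_A|\mu(A)-\mu'(A)|$. The letter $C$ stands for a constant which may depend on the model. For two distinct points $x,y$ and a function $\varphi$ we use the abbreviations
\[
r\df|y-x|\,,\qquad e\df\frac{y-x}{r}\,,\qquad[\varphi]\df\varphi(y)-\varphi(x)\,.
\]

\section{The controlled exit rate problem}\label{S2}

Consider the controlled diffusion
\begin{equation}\label{sde}
\D X_t\,=\,m(X_t,U_t)\,\D t+\D W_t\,,
\end{equation}
which is killed at rate $c(X_t,U_t)$ and upon leaving a domain $D$. Here:
\begin{enumerate}
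\item $D\subset\Rd$ is bounded and convex, with $C^{2,1}$ boundary;
\item $W$ is a standard Brownian motion, and the control $U$ is a non-anticipative process with values in a compact metric space $\Act$;
\item $m\colon\overline D\times\Act\to\Rd$ and $c\colon\overline D\times\Act\to[0,\infty)$ are continuous, and Lipschitz in $x$ uniformly in $u$.
\end{enumerate}
Let $\zeta$ denote the lifetime. The objective is to minimize the exponential decay rate of $\Prob^U_x(\zeta>t)$. The problem in \cite{AB} has $c=0$. We allow killing in order to include Schr\"odinger operators and risk-sensitive criteria. Set
\[
R\df\diam D\,,\qquad M\df\diam m(\overline D\times\Act)\,,\qquad
\ell(x,z)\df\min\{c(x,u)\colon m(x,u)=z\}\,,
\]
with $\min\emptyset=+\infty$. The following assumption is in force throughout.

\begin{assumption}\label{A}
The function $\ell$ is convex on $D\times\Rd$.
\end{assumption}

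This holds if $\Act$ is a compact convex subset of a Euclidean space, $m$ is affine in $(x,u)$, and $c$ is convex. When $c=0$, it says that the set of feasible pairs $(x,m(x,u))$ is convex. We let $K\ge0$ be any constant for which $\ell(x,z)-\frac K2|x|^2$ is convex. The choice $K=0$ is always allowed.

\begin{remark}\label{Rscale}
Linear changes of variables preserve the hypotheses. So the results apply to a noise $\sigma\,\D W_t$ with $\sigma$ constant and invertible, with lengths measured by $|\sigma^{-1}\cdot|$. Also, Brownian scaling replaces $(R,M,K)$ by $(1,MR,KR^4)$, and we take $R=1$ in proofs when convenient.
\end{remark}

Define
\[
\cG f(x)\,\df\,\tfrac12\Delta f(x)+\max_{u\in\Act}\,\bigl(\langle m(x,u),\nabla f(x)\rangle-c(x,u)f(x)\bigr)\,.
\]
By \cite{QS}, there is a unique pair $(\lambda^*,\Psi)$ such that
\begin{equation}\label{eig}
\cG\Psi+\lambda^*\Psi=0\ \text{ and }\ \Psi>0\ \text{ in }D\,,\qquad\Psi=0\ \text{ on }\partial D\,,\qquad\max\Psi=1\,.
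\end{equation}
Elliptic regularity gives $\Psi\in C^2(\overline D)\cap\Sob^{3,p}_{\mathrm{loc}}(D)$, and the maximum principle gives $\lambda^*>\min c$. By Hopf's lemma, $\nabla\Psi$ is a nonzero inward normal vector at every point of $\partial D$. In particular,
\begin{equation}\label{hopf}
|\varphi|\,\le\,C\|\varphi\|_{C^1}\Psi\qquad\text{for all }\varphi\in C^1(\overline D)\text{ vanishing on }\partial D\,.
\end{equation}

Let $\Usms$ be the set of measurable maps $v\colon D\to\Act$ which attain the maximum in \eqref{eig}. As in \cite{BB,AB}, $\lambda^*$ is the optimal exit rate and, up to null sets, $\Usms$ is the set of optimal stationary controls. We fix $v\in\Usms$, and write $m_v(x)\df m(x,v(x))$, $c_v(x)\df c(x,v(x))$, and
\[
\Lg_vf\,\df\,\tfrac12\Delta f+\langle m_v,\nabla f\rangle-c_vf\,.
\]
With domain $\Sob^{2,p}(D)\cap\Sob^{1,p}_0(D)$, this is a lower order perturbation of the Dirichlet Laplacian. Thus $\Lg_v+\lambda^*$ has compact resolvent and generates an analytic semigroup $T_t$ on $L^p(D)$, with
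\begin{equation}\label{smooth}
\|T_t\varphi\|_{C^1}\,\le\,Ct^{-3/4}\|\varphi\|_{L^p}\,,\qquad0<t\le2
\end{equation}
(see \cite[Chapter~1]{Henry}). It is given by $T_t\varphi(x)=\E^{\lambda^*t}\,\mathbb{E}^v_x[\varphi(X_t);\,\zeta>t]$, and it is strongly continuous on the continuous functions which vanish on $\partial D$.

\section{The optimal $Q$-process}\label{S3}

Let $\psi\df\log\Psi$. The $Q$-process is the diffusion with unit noise and drift $b\df m_v+\nabla\psi$. Its generator is
\[
\tL f\,\df\,\tfrac12\Delta f+\langle b,\nabla f\rangle\,=\,\Psi^{-1}(\Lg_v+\lambda^*)(\Psi f)\,.
\]
We have
\begin{equation}\label{inv}
\tL\Psi^{-1}=(\lambda^*-c_v)\Psi^{-1}\,,\qquad\tL\Psi=(c_v-\lambda^*)\Psi+|\nabla\Psi|^2\Psi^{-1}\,.
\end{equation}
Since $\nabla\Psi\ne0$ on $\partial D$, for large $n$ the function $\cV\df\Psi^{-1}+n(1-\Psi)$ satisfies
\begin{equation}\label{lyap}
\cV\ge\Psi^{-1}\,,\qquad\tL\cV\le C_0\quad\text{in }D\,,
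\end{equation}
for some constant $C_0>0$. This is a variant of the Lyapunov function of \cite[Theorem~3.1]{AB}. As in that paper, it follows that the $Q$-process never leaves $D$, and that its transition semigroup is $Q_tf=\Psi^{-1}T_t(\Psi f)$. Hence, for $f\in C_b(D)$, the function $h(t,x)=Q_tf(x)$ is bounded and continuous on $[0,\infty)\times D$. By analyticity, for $t>0$ we have $h(t,\cdot)\in\Sob^{2,p}_{\mathrm{loc}}(D)$, the derivative $\partial_th$ is continuous, and $\partial_th=\tL h$ a.e.\ in $D$.

\subsection{Two copies of the $Q$-process}

Since $b$ is only measurable, we work with the generators of the couplings and do not construct the coupled processes. Let $D_2\df\{(x,y)\in D\times D\colon x\ne y\}$. A function on $D_2$ is called \emph{regular} if it has the form $\Theta(x,y,\varphi(x),\varphi(y))$, where $\varphi$ is a vector of functions in $\Sob^{2,p}_{\mathrm{loc}}(D)$ and $\Theta$ is $C^2$ near the values taken by its arguments. Regular functions are $C^1$. For a regular $G$, set
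\begin{equation}\label{defA}
\cA G(x,y)\,\df\,\tfrac12\Delta_\xi\,G(x+\xi,y+O\xi)\Big|_{\xi=0}+\langle b(x),\nabla_xG\rangle+\langle b(y),\nabla_yG\rangle\,.
\end{equation}
We write $\cA=\As$ when $O=I$ (synchronous coupling), and $\cA=\Ar$ when $O=I-2ee^{\mathsf T}$ (reflection coupling). The chain rule defines $\cA G(x,y)$ as soon as $x$ and $y$ both lie outside a null subset of $D$. \emph{All relations involving $\cA$ are understood to hold for all such pairs.} This is stronger than holding a.e.\ in $D_2$.

Both operators act as $\tL$ on functions of $x$ alone or of $y$ alone. If $\Theta$ is $C^2$ and concave, then
\begin{equation}\label{chain}
\cA\,\Theta(G_1,\dots,G_k)\,\le\,\sum_i\partial_i\Theta(G_1,\dots,G_k)\,\cA G_i\,.
\end{equation}
Under the displacement in \eqref{defA}, the vector $y-x$ is unchanged in the synchronous case. In the reflection case, $e$ is unchanged and $r$ becomes $r-2\langle e,\xi\rangle$. Therefore
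\begin{equation}\label{radial}
\Ar\,\omega(r)\,=\,2\omega''(r)+\langle[b],e\rangle\,\omega'(r)\qquad\text{for }\omega\in C^2\,.
\end{equation}

\begin{lemma}\label{Lmax}
Let $\cA\in\{\As,\Ar\}$ and $\delta>0$. If a regular function $G$ satisfies $\cA G\ge\delta$ near $(x_0,y_0)\in D_2$, then it does not have a local maximum there.
\end{lemma}

\begin{proof}
Suppose that it does. Let $O$ be the matrix in \eqref{defA} at $(x_0,y_0)$, and put $w(\xi)\df G(x_0+\xi,y_0+O\xi)$. This function is in $\Sob^{2,p}$ near $0$. The matrix in \eqref{defA} at $(x_0+\xi,y_0+O\xi)$ is again $O$, and for a.e.\ $\xi$ both points avoid the exceptional null set. Since $b$ is locally bounded and $\nabla G(x_0,y_0)=0$, the first order terms in \eqref{defA} tend to $0$ with $\xi$. Hence $\Delta w\ge\delta$ a.e.\ near $0$. Then the averages of $w$ over small spheres centered at $0$ exceed $w(0)$, which is a contradiction.
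\end{proof}

\begin{lemma}\label{Lcomp}
Let $\rho\ge0$ be continuous on $[0,\infty)\times D_2$, and let $\cA\in\{\As,\Ar\}$. Suppose that for $t>0$ the function $\rho(t,\cdot)$ is regular, $\partial_t\rho$ is continuous, and $\partial_t\rho\ge\cA\rho$. If $f\in C_b(D)$ and $[f]\le\rho(0,\cdot)$, then $[Q_tf]\le\rho(t,\cdot)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For $\epsilon>0$ let
\[
G\,\df\,[Q_tf]-\rho-\epsilon\bigl(\cV(x)+\cV(y)+(2C_0+1)t\bigr)\,.
\]
Suppose that $G$ is positive somewhere in $[0,T]\times D_2$. The function $\cV$ blows up at $\partial D$, while $[Q_tf]$ is bounded, continuous, and zero on the diagonal. So $G$ attains its maximum over this set at some $(t_0,x_0,y_0)$. Then $t_0>0$ and $\partial_tG(t_0,x_0,y_0)\ge0$. By \eqref{lyap} we have $\cA G\ge\partial_tG+\epsilon$. Hence $\cA G(t_0,\cdot)\ge\epsilon/2$ near $(x_0,y_0)$, contrary to Lemma~\ref{Lmax}. Thus $G\le0$, and we let $\epsilon\searrow0$.
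\end{proof}

\subsection{Log-concavity of the eigenfunction}

Define
\[
F(x,y)\,\df\,-\langle[\nabla\psi],y-x\rangle\,,\qquad q\,\df\,F/r\,=\,-\langle[\nabla\psi],e\rangle\,.
\]
These functions are regular, and
\begin{equation}\label{be}
\langle[b],e\rangle=\langle[m_v],e\rangle-q\,,\qquad|\langle[m_v],e\rangle|\le M\,.
\end{equation}
The next lemma is where the optimality of $v$ enters. Its proof is a pointwise form of the convex stochastic maximum principle of Bismut \cite{Bismut}.

\begin{lemma}\label{Lmono}
We have $\As F\le-|[\nabla\psi]|^2-Kr^2\le-q^2-Kr^2$.
\end{lemma}

\begin{proof}
The function $g(x)\df\max_u\bigl(\langle m(x,u),\nabla\psi(x)\rangle-c(x,u)\bigr)$ is locally Lipschitz, and \eqref{eig} reads
$\frac12\Delta\psi+\frac12|\nabla\psi|^2+g=-\lambda^*$. Differentiating, we obtain
\[
\tL\nabla\psi\,=\,\eta_v\,\df\,(\nabla^2\psi)\,m_v-\nabla g\qquad\text{a.e.\ in }D\,.
\]
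Let $x$ be a point at which $g$ is differentiable. For all $(x',z)\in D\times\Rd$ we have
\[
\ell(x',z)\,\ge\,\langle z,\nabla\psi(x')\rangle-g(x')\,,
\]
with equality at $(x,m_v(x))$. The right-hand side is differentiable at that point, with gradient $(\eta_v(x),\nabla\psi(x))$. Since $\ell$ is convex, this gives
\begin{equation}\label{subgr}
\bigl(\eta_v(x),\nabla\psi(x)\bigr)\,\in\,\partial\ell\bigl(x,m_v(x)\bigr)\,.
\end{equation}
The subdifferential of $\ell-\frac K2|x|^2$ is monotone, so
$\langle[\eta_v],y-x\rangle+\langle[\nabla\psi],[m_v]\rangle\ge Kr^2$.
The result follows, because
\begin{equation}\label{AsF}
\As F\,=\,-\langle[\eta_v],y-x\rangle-\langle[\nabla\psi],[b]\rangle
\end{equation}
and $[b]=[m_v]+[\nabla\psi]$.
\end{proof}

Concavity of $\psi$ is to be expected from \cite{BL,ALL}. We need a quantitative version, for which we adapt the method of \cite{AC}.

\begin{theorem}\label{Tconc}
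Let $\nu\df1+MR$. Then
\begin{equation}\label{strong}
F(x,y)\,\ge\,2\nu\E^{-\nu}\,\frac{|x-y|^2}{R^2}\qquad\forall\,x,y\in D\,.
\end{equation}
In addition, for a.e.\ $x\in D$, all maximizers $u$ in \eqref{eig} give the same pair $(m(x,u),c(x,u))$.
\end{theorem}

\begin{proof}
Take $R=1$. We first show that $F\ge0$. The function
$\chi(x)\df\max_{z\in\overline D}\langle\nabla\Psi(x),x-z\rangle$
is continuous on $\overline D$, and it vanishes on $\partial D$ because $D$ is convex. Also,
\[
-F(x,y)\,\le\,\frac{\chi(x)}{\Psi(x)}+\frac{\chi(y)}{\Psi(y)}\,.
\]
By \eqref{lyap}, for each $\epsilon>0$ the function $G\df-F-\epsilon(\cV(x)+\cV(y))$ tends to $-\infty$ as $x$ or $y$ approaches $\partial D$. Suppose that $-F>2\delta>0$ at some point. For small $\epsilon$, the maximum of $G$ exceeds $\delta$ and is attained in $D_2$. Near the maximum point $|q|\ge|F|>\delta$, so Lemma~\ref{Lmono} gives $\As G\ge\delta^2-2\epsilon C_0$. This contradicts Lemma~\ref{Lmax} when $\epsilon$ is small.

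Next, since $e$ is unchanged by the reflected displacement, we have
\[
\Ar q\,=\,-\langle[\eta_v],e\rangle-\frac1r\Bigl\langle[\nabla\psi],\,[b]-\langle[b],e\rangle e\Bigr\rangle
\,=\,\frac1r\bigl(\As F-q\langle[b],e\rangle\bigr)\,\le\,\frac{Mq}{r}\,.
\]
Here we used \eqref{AsF}, \eqref{be}, Lemma~\ref{Lmono}, and $q\ge0$. Let $\omega(r)\df2\E^{-\nu}(\E^{\nu r}-1)$. On $(0,1]$ it satisfies
\[
\omega''=\nu\omega'\,,\qquad2\nu\E^{-\nu}\le\omega/r\le\omega'\,,\qquad\omega\le2-2\E^{-\nu}\,.
\]
By \eqref{radial} and \eqref{be}, on the set where $q<\omega(r)$ we obtain
\[
\Ar(\omega-q)\,\ge\,2\omega''-(M+\omega)\omega'-M\omega/r\,\ge\,(2-\omega)\omega'\,\ge\,4\nu\E^{-2\nu}\,.
\]
If this set is nonempty, then for small $\epsilon$ the function $\omega(r)-q-\epsilon(\cV(x)+\cV(y))$ has a positive supremum. It is attained in $D_2$, since $q\ge0$, $\omega$ is bounded, and $\omega(0)=0$. This again contradicts Lemma~\ref{Lmax}. Hence $q\ge\omega(r)$, which implies \eqref{strong}.

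For the last assertion, let $v'\in\Usms$. Using \eqref{subgr} with $v$ at $x$ and with $v'$ at $y$, we get
\[
\langle\eta_{v'}(y)-\eta_v(x),y-x\rangle+\langle[\nabla\psi],m_{v'}(y)-m_v(x)\rangle\,\ge\,0
\]
for $x,y$ outside a null set. Let $x$ also be a Lebesgue point of $m_{v'}$ and $\eta_{v'}$. Put $y=x+sz$, divide by $s$, and let $s\searrow0$, with convergence in $L^1_{\mathrm{loc}}(\D z)$. The limit is
\[
2\bigl\langle\nabla^2\psi(x)\bigl(m_{v'}(x)-m_v(x)\bigr),z\bigr\rangle\,\ge\,0\qquad\forall\,z\in\Rd\,.
\]
The matrix $\nabla^2\psi(x)$ is invertible by \eqref{strong}. So $m_{v'}=m_v$ a.e., and then $c_{v'}=c_v$ a.e., since both controls attain the maximum. This suffices, because there is a countable subset of $\Usms$ whose values at each $x$ are dense in the set of maximizers.
\end{proof}

\begin{lemma}\label{Llip}
For $f\in C_b(D)$ and $t>0$ we have $|[Q_tf]|\le\bigl(\frac M2+\frac1{\sqrt{2\pi t}}\bigr)\,r\,\osc f$.
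\end{lemma}

\begin{proof}
We may assume that $\osc f=1$. Let $\rho(t,r)$ be the probability that the diffusion with generator $2\partial_r^2+M\partial_r$, started at $r>0$, stays positive up to time $t$. With $\Phi$ the standard normal distribution function,
\[
\rho(t,r)\,=\,\Phi\Bigl(\frac{Mt+r}{2\sqrt t}\Bigr)-\E^{-Mr/2}\,\Phi\Bigl(\frac{Mt-r}{2\sqrt t}\Bigr)\,\le\,\frac{r}{\sqrt{2\pi t}}+\frac{Mr}2\,.
\]
This function is increasing in $r$, equals $1$ at $t=0$, and solves $\partial_t\rho=2\partial_r^2\rho+M\partial_r\rho$. Since $q\ge0$, \eqref{radial} and \eqref{be} give $\partial_t\rho\ge\Ar\rho$. Now apply Lemma~\ref{Lcomp}.
\end{proof}

\section{The fundamental gap}\label{S4}

The constant $M$ appears in the preceding estimates, but it is absent from the following one. For $\kappa\in(0,\frac12]$ let
\[
\gamma_\kappa\,\df\,\frac{2\kappa(1-2\kappa)}{1-\kappa}\,.
\]
Thus $\gamma_{1/4}=\frac13$. The largest value is $\gamma^*\df6-4\sqrt2$, attained at $\kappa=1-1/\sqrt2$.

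\begin{lemma}\label{Lkey}
For every $\kappa\in(0,\frac12]$, the function $F^\kappa$ is regular, and
\[
\Ar F^\kappa\,\le\,-\Bigl(\frac{\gamma_\kappa}{|x-y|^2}+2\kappa\sqrt K\Bigr)F^\kappa\,.
\]
\end{lemma}

\begin{proof}
Regularity holds because $F>0$ on $D_2$ by \eqref{strong}. Fix $(x,y)$. Let $\partial_1$ and $\partial_2$ denote differentiation in the fixed direction $e$ with respect to $x$ and $y$, respectively. Set
\[
S\,\df\,-\bigl\langle\bigl(\nabla^2\psi(x)+\nabla^2\psi(y)\bigr)e,e\bigr\rangle\,.
\]
The definition of $F$ gives
\[
\partial_1\partial_2F=-S\,,\qquad\partial_2F-\partial_1F=rS+2q\,.
\]
By \eqref{defA}, $\Ar=\As-2\partial_1\partial_2$, so that $\Ar F=\As F+2S$. Since $Oe=-e$, the derivative of $\xi\mapsto F(x+\xi,y+O\xi)$ at $0$ in the direction $e$ is $-(rS+2q)$. We apply the chain rule, and drop the contributions of the directions orthogonal to $e$, which are nonpositive. This gives
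\[
\frac{\Ar F^\kappa}{\kappa F^\kappa}\,\le\,\frac{\As F+2S}{F}-\frac{1-\kappa}{2}\,\frac{(rS+2q)^2}{F^2}\,.
\]
Put $\tau\df(rS+2q)/q$. As $F=qr$, the right-hand side equals
\[
\frac{\As F}{F}+\frac1{r^2}\Bigl(2\tau-4-\frac{1-\kappa}2\,\tau^2\Bigr)\,.
\]
The first term is at most $-(q^2+Kr^2)/(qr)\le-2\sqrt K$ by Lemma~\ref{Lmono}. The maximum over $\tau\in\mathbb{R}$ of the expression in parentheses is $\frac2{1-\kappa}-4=-\gamma_\kappa/\kappa$.
\end{proof}

We first deduce an explicit form of geometric ergodicity.

\begin{theorem}\label{Tmix}
Under the hypotheses of Section~\ref{S2}, for every $v\in\Usms$ the $Q$-process has a unique invariant probability measure $\tilde\mu$, and
\[
\sup_{x\in D}\,\|Q_t(x,\cdot)-\tilde\mu\|_{\mathsf{TV}}\,\le\,2\exp\Bigl(\frac{MR}2-\frac t{3R^2}\Bigr)\qquad\forall\,t\ge0\,.
\]
\end{theorem}

\begin{proof}
Take $R=1$. Let $f\in C_b(D)$ with $\osc f\le1$, and let $\kappa\in(0,\frac12]$. By Lemma~\ref{Llip} and \eqref{strong},
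\[
[Q_1f]\,\le\,\min\{1,\nu r/2\}\,\le\,(\nu r/2)^{2\kappa}\,\le\,AF^\kappa\,,\qquad A\df(\nu\E^\nu/8)^\kappa\,.
\]
Lemmas~\ref{Lcomp} and~\ref{Lkey} then give
\[
[Q_{1+s}f]\,\le\,A\E^{-\gamma_\kappa s}F^\kappa\qquad\forall\,s\ge0\,.
\]
The function $F$ is unbounded, and we remove it by switching to the synchronous coupling. The function $\Theta(t,F)\df\bigl(F/(1+tF)\bigr)^\kappa$ is concave and increasing in $F$, and it satisfies $\partial_t\Theta=-F^2\partial_F\Theta$. Lemma~\ref{Lmono} gives $\As F\le-F^2$. Hence $\As\Theta\le\partial_t\Theta$ by \eqref{chain}. Since $\Theta(0,F)=F^\kappa$ and $\Theta(1,F)\le1$, one more application of Lemma~\ref{Lcomp} yields
\begin{equation}\label{osc}
\osc Q_tf\,\le\,A\E^{-\gamma_\kappa(t-2)}\qquad\forall\,t\ge2\,.
\end{equation}
Take $\kappa=\frac14$. Since $\nu\E^\nu\le\E^{1+2M}$ and $\E^{2/3}<2$, we obtain $\osc Q_tf\le2\E^{M/2-t/3}$. This also holds for $t<2$, where the bound exceeds $1$. It follows that $\|Q_t(x,\cdot)-Q_t(y,\cdot)\|_{\mathsf{TV}}$ obeys the same bound for all $x,y$. So $Q_t(x,\cdot)$ is Cauchy in total variation as $t\to\infty$, and its limit $\tilde\mu$ is the unique invariant probability measure. Integrating in $y$ against $\tilde\mu$ completes the proof.
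\end{proof}

We now state the gap theorem. Besides the universal bound, it contains two bounds which remain useful in large domains. Let
\[
V(x)\df\min_{u\in\Act}c(x,u)\,,\qquad R_*\df\diam\{x\in D\colon V(x)\le3\lambda^*\}\,.
\]
Note that $0<R_*\le R$, because $\lambda^*>\min c\ge0$.

\begin{theorem}\label{Tgap}
Under the hypotheses of Section~\ref{S2}, let $v\in\Usms$. Every Dirichlet eigenvalue $\lambda\in\mathbb{C}\setminus\{\lambda^*\}$ of $-\Lg_v$ satisfies
\[
\operatorname{Re}\lambda-\lambda^*\,\ge\,\max\biggl\{\frac{6-4\sqrt2}{R^2}\,,\ \sqrt K\,,\ \frac{\lambda^*}{2+9\lambda^*R_*^2}\biggr\}\,.
\]
\end{theorem}

\begin{proof}
Let $\varphi$ be an eigenfunction for $\lambda$, and put $f\df\varphi/\Psi$. This function is bounded by \eqref{hopf}, it is not constant, and $Q_tf=\E^{-(\lambda-\lambda^*)t}f$. By Lemma~\ref{Llip}, $f$ is Lipschitz.

Suppose that a symmetric regular function $\rho$ and a number $\gamma$ satisfy
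\begin{equation}\label{crit}
\Ar\rho\le-\gamma\rho\,,\qquad\inf_{D_2}\,\rho/r>0\,.
\end{equation}
Applying Lemma~\ref{Lcomp} to the real and imaginary parts of $f$, we get
\[
\E^{-(\operatorname{Re}\lambda-\lambda^*)t}\,|[f]|\,\le\,C\E^{-\gamma t}\rho\qquad\forall\,t\ge0\,.
\]
Evaluating at a pair with $[f]\ne0$ shows that $\operatorname{Re}\lambda-\lambda^*\ge\gamma$.

By \eqref{strong} and Lemma~\ref{Lkey}, the function $\rho=F^\kappa$ satisfies \eqref{crit} with $\gamma=\gamma_\kappa R^{-2}+2\kappa\sqrt K$. The choices $\kappa=1-1/\sqrt2$ and $\kappa=\frac12$ give the first two bounds. For the third, take
\[
\theta\df\frac1{2+9\lambda^*R_*^2}\,,\qquad\rho\df\bigl(F^{1/4}\bigr)^{1-2\theta}\,\Psi(x)^{-\theta}\,\Psi(y)^{-\theta}\,.
\]
Then $\inf\rho/r>0$, by \eqref{strong} and $\Psi\le1$. Weighted geometric means are concave, so \eqref{chain}, \eqref{inv} and Lemma~\ref{Lkey} give
\[
-\frac{\Ar\rho}{\rho}\,\ge\,\frac{1-2\theta}{3r^2}+\theta\bigl(V(x)+V(y)-2\lambda^*\bigr)
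\,=\,\theta\Bigl(3\lambda^*\frac{R_*^2}{r^2}+V(x)+V(y)-2\lambda^*\Bigr)\,.
\]
Either $r\le R_*$, or one of $V(x)$ and $V(y)$ exceeds $3\lambda^*$. In both cases the right-hand side is at least $\theta\lambda^*$.
\end{proof}

\subsection{The quasi-stationary distribution and the survival probability}

Let $J(t,x)\df\sup_U\Prob_x^U(\zeta>t)$, the supremum being over all non-anticipative controls. Define $\Lambda(\varphi)\df\int_D\varphi\,\Psi^{-1}\,\D\tilde\mu$. The invariance of $\tilde\mu$ gives $\Lambda(\varphi)=\Lambda(T_t\varphi)$ for $\varphi\ge0$. Thus $\Lambda$ is a bounded functional on $L^p(D)$, by \eqref{hopf} and \eqref{smooth}. Viewed as a measure, it is equivalent to Lebesgue measure on $D$, as the transition probabilities are by Girsanov's theorem. The quasi-stationary distribution under $v$ is $\alpha\df\Lambda/\Lambda(1)$.

\begin{theorem}\label{Tsurv}
Under the hypotheses of Section~\ref{S2}, there are constants $a_\infty\ge1$ and $C$, which depend on the model, such that for all $x\in D$ and $t\ge R^2$,
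\begin{align}
\bigl\|\Prob^v_x(X_t\in\cdot\mid\zeta>t)-\alpha\bigr\|_{\mathsf{TV}}&\,\le\,C\E^{-t/(3R^2)}\,,\label{qsd}\\
\biggl|\frac{\E^{\lambda^*t}J(t,x)}{\Psi(x)}-a_\infty\biggr|&\,\le\,C\E^{-t/(3R^2)}\,.\label{surv}
\end{align}
\end{theorem}

\begin{proof}
Take $R=1$. For $\varphi\in L^p(D)$, $f\df\Psi^{-1}T_1\varphi$, and $t\ge2$, we have
\[
T_t\varphi-\Lambda(\varphi)\Psi\,=\,T_1\Bigl(\Psi\,\bigl(Q_{t-2}f-\textstyle\int f\,\D\tilde\mu\bigr)\Bigr)\,.
\]
Using \eqref{hopf}, \eqref{smooth}, and \eqref{osc} with $\gamma_\kappa=\gamma^*$, we obtain for all $t>0$
\begin{equation}\label{kernel}
\|T_t\varphi-\Lambda(\varphi)\Psi\|_{C^1}\,\le\,k(t)\|\varphi\|_{L^p}\,,\qquad k(t)\df C(1+t^{-3/4})\E^{-\gamma^*t}\,.
\end{equation}
Since $\Prob^v_x(X_t\in A\mid\zeta>t)=T_t1_A(x)/T_t1(x)$ and $T_t1\ge\Psi$, \eqref{qsd} follows from \eqref{kernel} and \eqref{hopf}.

By dynamic programming, $J$ solves $\partial_tJ=\cG J$ with $J(0,\cdot)=1$ and zero boundary values. Let $w(t)\df\E^{\lambda^*t}J(t,\cdot)$. For $t\ge1$, comparison gives $\Psi\le w(t)\le C\Psi$, and then parabolic estimates bound $w(t)$ in $C^1(\overline D)$. We have
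\[
\partial_tw=(\Lg_v+\lambda^*)w+E\,,\qquad E\df\cG w-\Lg_vw\,,
\]
where $E$ is nonnegative and bounded for $t\ge1$. Write $w(t)=a(t)\Psi+z(t)$ with $a(t)\df\Lambda(w(t))\in[1,C]$. Duhamel's formula and \eqref{kernel} give
\begin{equation}\label{duh}
\begin{aligned}
a(t)&=a(1)+\int_1^t\Lambda(E(s))\,\D s\,,\\
\|z(t)\|_{C^1}&\le Ck(t-1)+\int_1^tk(t-s)\|E(s)\|_{L^p}\,\D s\,.
\end{aligned}
\end{equation}
Hence $a(t)$ increases to a finite limit $a_\infty$, and $\int_1^\infty\Lambda(E(s))\,\D s<\infty$. Recall that $E$ is bounded and that $\Lambda$ is equivalent to Lebesgue measure. So for every $\epsilon>0$, the set of $s\ge1$ with $\|E(s)\|_{L^p}>\epsilon$ has finite measure. As $k$ is integrable, \eqref{duh} shows that $\|z(t)\|_{C^1}\to0$.

Let $\hat u=\hat u(t,x)$ be a measurable maximizer in $\cG w(t)$. Since $v$ attains the maximum in $\cG\Psi$,
\[
0\,\le\,E\,\le\,\langle m(x,\hat u)-m_v,\nabla z\rangle-\bigl(c(x,\hat u)-c_v\bigr)z\,.
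\]
Now $w(t)/a(t)\to\Psi$ in $C^1(\overline D)$. By the uniqueness assertion of Theorem~\ref{Tconc}, $m(x,\hat u)\to m_v(x)$ and $c(x,\hat u)\to c_v(x)$ as $t\to\infty$, for a.e.\ $x$. By dominated convergence, $\|E(t)\|_{L^p}\le\epsilon(t)\|z(t)\|_{C^1}$ with $\epsilon(t)\to0$.

Since $\gamma^*>\frac13$, the integral $I\df\int_0^\infty\E^{s/3}k(s)\,\D s$ is finite. Choose $t_1\ge2$ such that $\epsilon(t)I\le\frac12$ for $t\ge t_1$, and let $Z(T)\df\sup_{t_1\le t\le T}\E^{t/3}\|z(t)\|_{C^1}$. Then \eqref{duh} gives $Z(T)\le C+\frac12Z(T)$, with $C$ independent of $T$. Therefore $\|z(t)\|_{C^1}$, $\|E(t)\|_{L^p}$, and $a_\infty-a(t)$ are all $O(\E^{-t/3})$. Together with \eqref{hopf}, this proves \eqref{surv}.
\end{proof}

\subsection{Examples}

The optimality of $v$ cannot be dispensed with. Take $D=(-1,1)$, $c=0$, and $m(x,u)=u\in[-N,N]$. Consider the control which pushes at full speed towards the nearer of the points $\pm\frac12$. By symmetry, its second eigenvalue is its exit rate from $(0,1)$. This rate, and hence the gap, is exponentially small in $N$.

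The bound $\sqrt K$ in Theorem~\ref{Tgap} is sharp, as is seen by taking $m=0$ and $c=\frac K2|x|^2$ on large balls. The order $R^{-2}$ is also sharp, already for Brownian motion on an interval. The last example shows that the constant $6-4\sqrt2$ cannot be replaced by the constant $3\pi^2/2$ of \cite{AC}, or even by the constant $\pi^2/2$ of \cite{PW}.

\begin{example}\label{Ex}
Let $D=(-1,1)$, $\Act=[-N,N]$, $m(x,u)=\frac x4+u$, and $c(x,u)=\epsilon|u|$, with $N\ge1$ and $\epsilon>0$. Assumption~\ref{A} holds, and $\psi$ is even. By Theorem~\ref{Tconc} and Hopf's lemma, $P\df-\psi'$ increases strictly from $0$ to $\infty$ on $[0,1)$. It satisfies
\[
P'\,=\,2\lambda^*+P^2-\tfrac x2P+2N(P-\epsilon)^+\,.
\]
Define $s\in(0,1)$ by $P(s)=\epsilon$. The optimal control is $v(x)=-N\operatorname{sgn}(x)1_{\{|x|>s\}}$. On $(0,s)$ we have $P'\le2\lambda^*+\epsilon^2$, and so $2\lambda^*+\epsilon^2\ge\epsilon$. Therefore $Y\df P-\epsilon$ satisfies $Y'\ge\frac\epsilon2+NY+Y^2$ on $(s,1)$. It follows that
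\[
1-s\,\le\,\int_0^\infty\frac{\D Y}{\epsilon/2+NY+Y^2}\,\xrightarrow[N\to\infty]{}\,0\,.
\]
In one dimension the $Q$-process is reversible. The density of $\tilde\mu$ is even, and on $[-s,s]$ it is proportional to $\E^{x^2/4+2\psi(x)}$, where $-\epsilon\le\psi\le0$. Let $f(x)=\sin\frac{\pi x}{2s}$ on $[-s,s]$, extended continuously by constants. By the Rayleigh principle, the second eigenvalue $\lambda_2$ of $-\Lg_v$ satisfies $\lambda_2-\lambda^*\le\frac12\int(f')^2\,\D\tilde\mu\big/\int f^2\,\D\tilde\mu$. Since $R=2$, we get
\[
\limsup_{N\to\infty}\,(\lambda_2-\lambda^*)\,\le\,\frac{\pi^2}{2R^2}\,\E^{2\epsilon}\,
\frac{\int_0^1\cos^2(\pi x/2)\,\E^{x^2/4}\,\D x}{\int_0^1\sin^2(\pi x/2)\,\E^{x^2/4}\,\D x}\,.
\]
The ratio of integrals is less than $1$, because $\int_0^1\cos(\pi x)\,\E^{x^2/4}\,\D x<0$. So $\lambda_2-\lambda^*<\pi^2/(2R^2)$ if $\epsilon$ is small and $N$ is then taken large. For such parameters $b(s)-b(-s)=\frac s2-2\epsilon>0$. Thus the drift pushes points apart, and $\tilde\mu$ is not log-concave.
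\end{example}

The best universal constant in the first bound of Theorem~\ref{Tgap} therefore lies in $[6-4\sqrt2,\,\pi^2/2)$. We do not know its value. Nor do we know whether the bound $3\pi^2/(2R^2)$ remains valid when $c=0$, $m(x,u)=u$, and $\Act$ is a ball centered at the origin.

\end{document}
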